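# Periodic locking in strongly connected networks of identical all-or-nothing neurons with arbitrary delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly connected networks of all-or-nothing excitable units with arbitrary positive delays. Each unit has a refractory time and a latency that depends monotonically on its recovery. If the units share the same minimal interspike interval, every solution either dies out or converges to a periodic pattern in which all units fire at the same rate. No resonance between the delays is needed. For constant latencies the pattern is reached in finite time. For strictly monotone recovery the limit is regular spiking. In that case the number of locking classes grows linearly with generic long delays, with a constant given by spanning trees, and all but a vanishing fraction of the classes contain exactly one pattern, which is stable. An arbitrarily small mismatch of the refractory times can destroy the locking. One-to-one locking, without periodicity, is also proved for a class of type-I delay differential equations and for idealized FitzHugh-Nagumo relaxation units whose firing time varies by less than a factor of two.

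## 1. Introduction

Excitable elements that are silent in isolation can sustain oscillations when they are coupled with delay [Schöll et al., 2009; Laing & Krauskopf, 2025; Boaretto et al., 2026]. For equal delays, the rhythm evoked by a single stimulus is governed by the greatest common divisor of the loop lengths [Kanter et al., 2011]. Experiments on electronic networks show that this rule fails once the heterogeneity of the delays reaches the refractory time, and fast, apparently incoherent spiking is seen instead [Rosin et al., 2013]. On the other hand, simulated random networks of excitable elements readily settle into states with one common period [McGraw & Menzinger, 2011].

Panchuk et al. [2013] examined heterogeneous delays for two FitzHugh-Nagumo neurons with self-feedback. By treating spikes as all-or-nothing events, they explained tongues of regular spiking around rational ratios of the delays. They also reported bursting and strong multistability, and they left open the combinatorics of the pulses in a general network. Two questions are at stake: what does such a network do when its delays satisfy no resonance condition, and how many rhythms can it support?

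The closest global results concern other settings. Gerstner [1996] showed convergence to phase locking for delay-coupled integrate-and-fire oscillators with normalized total input. Winding numbers are a classical tool for excitable cellular automata [Greenberg et al., 1980; Cai & Ghrist, 2012]. For the three-state automaton on an undirected graph, Gravner et al. [2018] proved that all sites share one firing rate, which is an extremal cycle ratio of the initial configuration. On a finite graph that model has finitely many states, so periodicity is automatic. Recent work on heterogeneous delays addresses the existence and local stability of given locked states [Barioni et al., 2026; Coombes et al., 2026]. For a single delay, periodic solutions reappear, so that their number grows at least linearly with the delay [Yanchuk & Perlikowski, 2009].

Here we solve the all-or-nothing problem for every strongly connected network, all positive delays and all initial conditions, provided that the units recover monotonically and share their minimal interspike interval. The key observation is that one spike can never absorb two pulses from the same link. Winding numbers are therefore not conserved, but they can only increase. Once they have stopped increasing, the spike times obey an order-preserving recursion. It is a nonlinear relative of the recursions of timed event graphs [Baccelli et al., 1992], and nonlinear Perron-Frobenius theory applies to it.

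Section 2 defines the model, and Sec. 3 solves the symmetric two-neuron motif as a first example. The convergence theorem is proved in Sec. 4. Section 5 classifies and counts the limit states for strict recovery. Section 6 shows that the assumption on the minimal interval cannot be dropped. Section 7 treats pulses of finite width, and Sec. 8 concludes.

## 2. Model

The network is a finite, strongly connected directed graph $(V,E)$ with at least one edge. Self-loops and multiple edges are allowed. An edge $e:j\to i$ has a delay $\tau_e>0$, so that a spike of unit $j$ at time $t$ produces a pulse at unit $i$ at time $t+\tau_e$.

Unit $i$ has a refractory time $r_i>0$ and a latency function $\ell_i:[r_i,\infty)\to[0,\infty)$. After a spike it ignores all pulses for a time $r_i$. If the first pulse after that arrives a time $s\ge r_i$ after the spike, it triggers a new spike with latency $\ell_i(s)$. Pulses arriving during the latency have no effect. The resulting interspike interval (ISI) is
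$$\varphi_i(s)=s+\ell_i(s).$$
Recovery curves of this kind are familiar from the kinematic theory of impulse trains [Miller & Rinzel, 1981]. We make two assumptions.

- **(A1) Monotone recovery.** Each $\ell_i$ is nonincreasing and each $\varphi_i$ is nondecreasing.
- **(A2) Common minimal ISI.** The number $\rho=\varphi_i(r_i)$ is the same for all $i$.

Assumption (A1) says that a better recovered unit does not respond more slowly, and that a later pulse does not give an earlier spike. It implies that $\ell_i$ and $\varphi_i$ are continuous. Assumption (A2) holds in particular for identical units. The recovery is called *strict* if every $\ell_i$ is strictly decreasing and every $\varphi_i$ is strictly increasing.

An initial condition specifies, for each unit, a last spike time $t_i(0)\in\mathbb R\cup\{-\infty\}$ and a finite set $P_i$ of arrival times. The set $P_i$ contains the external stimuli and the pulses already in transit. A unit at rest has $t_i(0)=-\infty$ and responds with the latency $\lim_{s\to\infty}\ell_i(s)$. The set of all pulses at unit $i$ is
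$$A_i=P_i\cup\{t_j(n)+\tau_e:\ e:j\to i,\ n\ge1\},\tag{1}$$
and the trigger times $u_i(n)$ and spike times $t_i(n)$, $n\geq 1$, satisfy
$$u_i(n)=\min\{a\in A_i:\ a\ge t_i(n-1)+r_i\},\qquad t_i(n)=u_i(n)+\ell_i\big(u_i(n)-t_i(n-1)\big).\tag{2}$$
If the set in Eq. (2) is empty, the unit does not fire again. Since the delays are positive, Eqs. (1) and (2) have a unique solution, obtained in time steps of length $\min_e\tau_e$.

Two examples show the scope of the model.

*Constant latency.* This describes leaky integrate-and-fire neurons with a stable rest state, an absolute refractory time and suprathreshold pulses. It is also the natural idealization of the electronic nodes of Rosin et al. [2013].

*Theta neurons.* Take the normal form of type-I excitability, $\dot v=v^2-1$, with a spike and a reset to $-\infty$ when $v$ reaches $+\infty$. Let a pulse raise $v$ by $J$ if $-\coth r\le v<1$, and let it be ignored otherwise. A time $s$ after a spike one has $v=-\coth s$. For $J>2\coth r$ this gives exactly Eq. (2), with
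$$\ell(s)=\operatorname{arcoth}(J-\coth s),\qquad \ell'(s)=-\frac{\coth^2s-1}{(J-\coth s)^2-1}\in(-1,0).$$
The recovery is thus strict.

## 3. Two neurons with identical self-feedback

Consider two units with zero latency and refractory time $\rho$. They have the mutual delay $\tau^C$ in both directions and the same self-feedback delay $\tau^K$. Both start at rest, and unit 1 is stimulated once at time $0$. Put $\alpha=\tau^K$ and $\beta=2\tau^C$.

**Proposition 1.** *Let $\alpha,\beta\ge\rho$. Among the pairs of positive integers with*
$$|p\alpha-q\beta|<\rho\tag{3}$$
*there is one, $(p,q)$, that is smallest in both coordinates. If $p\alpha\le q\beta$, both units eventually fire with period $\alpha$ and $q$ spikes per period. Otherwise they eventually fire with period $\beta$ and $p$ spikes per period. The mean ISI is $\min\{\alpha/q,\ \beta/p\}$.*

*Proof.* Solutions of (3) exist by Dirichlet's approximation theorem. If two of them had $p<p'$ and $q>q'$, their values of $p\alpha-q\beta$ would differ by at least $\alpha+\beta\ge2\rho$, which is impossible. Hence a smallest pair exists.

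For zero latency and units starting at rest, Eq. (2) says that the spike set $S_i$ has gaps of at least $\rho$ and that $S_i\subset A_i\subset S_i+[0,\rho)$. Suppose $p\alpha\le q\beta$, and put
$$S=\{k\alpha+l\beta:\ k,l\in\mathbb Z,\ k\ge0,\ 0\le l<q\}.$$
Two different pairs $(k,l)$ give points at distance at least $\rho$, since otherwise their difference would solve (3) with a smaller $q$. The set $A=\{0\}\cup(S+\alpha)\cup(S+\beta)$ contains $S$. Its remaining points have the form $k\alpha+q\beta$, and they lie in $(k+p)\alpha+[0,\rho)$. Thus $S\subset A\subset S+[0,\rho)$. If $p\alpha>q\beta$, we construct such a set $S$ by interchanging $(\alpha,p)$ and $(\beta,q)$.

In both cases $S_1=S$ and $S_2=S+\tau^C$ solve Eqs. (1) and (2), and the statement can be read off from $S$. ∎

Condition (3) has the form of the tolerance condition proposed by Panchuk et al. [2013], with $\rho$ in place of half the firing time. In the present model the tongues cover the whole region $\alpha,\beta\ge\rho$. The period need not be a common divisor of the loop delays: for $\alpha=5$, $\beta=7$ and $\rho=1.5$ it is $7$, with three spikes per period.

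## 4. Arbitrary networks and delays

The *window* of spike $n$ of unit $i$ is the half-open interval
$$W_i(n)=\big[u_i(n),\ t_i(n)+r_i\big).\tag{4}$$
It contains the pulse that triggers the spike and the pulses that the spike absorbs. By a cycle we mean a simple directed cycle. For a cycle $c$ and a quantity $f_e$ attached to the edges, we write $f(c)=\sum_{e\in c}f_e$. A quantity attached to a unit is assigned to each edge that ends at this unit.

**Theorem 1.** *Assume (A1) and (A2). For any positive delays and any initial condition, either all units fire finitely often, or all units fire infinitely often. In the second case there are integers $m_e$ such that*
$$t_j(n-m_e)+\tau_e\in W_i(n)\qquad\text{for all } e:j\to i \text{ and all large } n.\tag{5}$$
*Moreover, there are a number $T\ge\rho$, an integer $Q\ge1$ and $Q$-periodic sequences $\theta_i(n)$ such that*
$$t_i(n)-nT-\theta_i(n)\to0\qquad(n\to\infty)\quad\text{for all } i.\tag{6}$$

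*(a) If all latencies are constant, the left-hand side of (6) vanishes for all large $n$, and*
$$T=\min_{c:\ m(c)>0}\frac{\tau(c)+\ell(c)}{m(c)}.\tag{7}$$

*(b) If all latencies are strictly decreasing, the $\theta_i$ do not depend on $n$. All ISIs then converge to $T$.*

We call the sums $m(c)$ *winding numbers*. They can be zero or negative, because an absorbed pulse may arrive after the spike to which it is assigned. The first lemma produces the integers $m_e$.

**Lemma 1.** *Let each unit carry an infinite increasing sequence $t_i(n)$ with gaps of at least $\rho>0$. Suppose that for each edge $e:j\to i$ there is a strictly increasing integer function $k_e$, defined for large $n$, such that $t_i(k_e(n))\le t_j(n)+B$ with a constant $B$. Then $k_e(n)-n$ is eventually constant.*

*Proof.* The integers $k_e(n)-n$ are nondecreasing in $n$, and hence bounded below. By strong connectivity, $e$ is the first edge of a cycle $e_1,\dots,e_h$ that starts and ends at $j$. For large $n$ put $n_0=n$ and $n_l=k_{e_l}(n_{l-1})$. Then $t_j(n_h)\le t_j(n)+hB$. We may take $B\ge0$, so that
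$$\sum_{l=1}^h\big[k_{e_l}(n_{l-1})-n_{l-1}\big]=n_h-n\le hB/\rho .$$
All terms are bounded below, so the first one is bounded above. A bounded monotone sequence of integers is eventually constant. ∎

Now fix integers $m_e$ and put $M=\max\{1,\max_em_e\}$. Define
$$\Phi_i(u,t)=u+\ell_i(u-t)=t+\varphi_i(u-t),\qquad u\ge t+r_i.$$
By (A1), $\Phi_i(u,t)\le\Phi_i(u',t)\le\Phi_i(u',t')$ whenever $(u,t)$ and $(u',t')$ lie in the domain and $u\le u'$, $t\le t'$. A family $t_i(n)$, $n>-M$, is called *locked* if for all $i$ and all $n\ge1$
$$u_i(n):=\min_{e:j\to i}\big[t_j(n-m_e)+\tau_e\big]\ge t_i(n-1)+r_i,\qquad t_i(n)=\Phi_i\big(u_i(n),t_i(n-1)\big).\tag{8}$$
Since some $m_e$ may be nonpositive, Eq. (8) is in general implicit in $n$. The next proof therefore uses the order of the spikes in time.

**Lemma 2.** *If two locked families satisfy $t_i(n)\le t_i'(n)$ for all $i$ and $-M<n\le0$, then they do so for all $n$.*

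*Proof.* Suppose not. Since $t_i'(n)\to\infty$, there is a counterexample $(i,n)$ with the smallest value of $t_i'(n)$, and necessarily $n\ge1$. Let $e:j\to i$ attain the minimum that defines $u_i'(n)$. Both $t_j'(n-m_e)$ and $t_i'(n-1)$ are strictly smaller than $t_i'(n)$, so $(j,n-m_e)$ and $(i,n-1)$ are not counterexamples. Hence $u_i(n)\le t_j(n-m_e)+\tau_e\le u_i'(n)$ and $t_i(n-1)\le t_i'(n-1)$. Monotonicity of $\Phi_i$ gives $t_i(n)\le t_i'(n)$, a contradiction. ∎

We also need the following theorem of Weller, Nussbaum and Sine [Nussbaum, 1990; Sine, 1990; Lemmens & Nussbaum, 2012, Chap. 4]. *If $K\subset\mathbb R^d$ is compact and $f:K\to K$ does not increase distances in the maximum norm, then for every $x\in K$ there is an integer $Q\ge1$ such that $f^{kQ}(x)$ converges as $k\to\infty$.*

*Proof of Theorem 1.* If unit $j$ fires infinitely often and $e:j\to i$, then $A_i$ is unbounded, so unit $i$ fires infinitely often. Strong connectivity gives the stated alternative. We assume the second case.

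*Step 1: locking.* The windows of unit $i$ are disjoint and ordered. By Eq. (2), each pulse $a\ge t_i(0)+r_i$ lies in one of them, namely the last one with $u_i(n)\le a$. Every window has length at most $\ell_i(r_i)+r_i=\rho$. Consecutive spikes of unit $j$ are at least $\varphi_j(r_j)=\rho$ apart. As the windows are half-open, no window contains two pulses $t_j(n)+\tau_e$ of the same edge.

Let $k_e(n)$ be the index of the window that contains $t_j(n)+\tau_e$. Then $k_e$ is strictly increasing, and
$$|t_i(k_e(n))-t_j(n)-\tau_e|\le\rho.\tag{9}$$
Lemma 1 gives $k_e(n)=n+m_e$ for large $n$, which is (5). This accounts for all but finitely many pulses. Hence for large $n$ the window $W_i(n)$ contains exactly the pulses listed in (5), and $u_i(n)$ is the earliest of them. So there is an $N_0\ge M$ such that the shifted family $t_i(N+n)$ is locked for every $N\ge N_0$.

*Step 2: a common mean ISI.* Adding a constant to a locked family gives a locked family. Let $N,N'\ge N_0$, and put $\Delta_i(n)=t_i(N'+n)-t_i(N+n)$. Lemma 2 yields
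$$\min_{i,\ -M<l\le0}\Delta_i(l)\ \le\ \Delta_j(n)\ \le\max_{i,\ -M<l\le0}\Delta_i(l)\qquad\text{for all } j \text{ and } n>-M.\tag{10}$$
The choice $N=N_0$, $N'=N_0+1$ shows that the ISIs are bounded. Fix a unit $o$. By this bound, Eq. (9) and connectivity, there is a constant $C$ with
$$|t_i(N+l)-t_o(N)|\le C\qquad\text{for all } i,\ N\ge N_0,\ -M<l\le0.$$
Put $g(n)=t_o(N_0+n)-t_o(N_0)$. Equation (10) with $N=N_0$ and $N'=N_0+k$ gives
$$|g(n+k)-g(n)-g(k)|\le2C .$$
Thus $g+2C$ is subadditive and $g-2C$ is superadditive. By Fekete's lemma, $T=\lim g(n)/n$ exists and $|g(n)-nT|\le2C$. Clearly $T\ge\rho$.

*Step 3: periodicity.* By Step 2, the vectors
$$X(N)=\big(t_i(N+l)-NT\big)_{i\in V,\ -M<l\le0},\qquad N\ge N_0,$$
form a bounded set. Subtracting $(N'-N)T$ in (10) gives
$$\|X(N'+1)-X(N+1)\|_\infty\le\|X(N')-X(N)\|_\infty .$$
So $X(N)\mapsto X(N+1)$ is a well-defined nonexpansive map, and it extends to the compact closure of this set. By the theorem quoted above and continuity of the map, $X(N)$ converges along each residue class modulo some $Q$. This proves (6). By continuity, the limit $t_i^*(n)=nT+\theta_i(n)$ satisfies Eq. (8) for all $n\in\mathbb Z$. We denote its trigger times by $u_i^*(n)$.

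*Step 4: proof of (a).* The numbers $t_j^*(n-m_e)+\tau_e-u_i^*(n)$ are nonnegative and take finitely many values. Hence for $n$ beyond some $N_1\ge N_0$, an edge $e:j\to i$ that attains the minimum in (8) for $t$ also attains it for $t^*$. As the latency is constant, the error $\delta=t-t^*$ then satisfies $\delta_i(n)=\delta_j(n-m_e)$.

This step leads to a strictly earlier spike. After finitely many repetitions the index therefore falls into $(N_1-M,N_1]$. So $\delta$ takes only finitely many values. Since it tends to zero, it eventually vanishes.

For a cycle $c$ through $i$, Eq. (8) gives $t_i^*(n+m(c))\le t_i^*(n)+\tau(c)+\ell(c)$. Applying this $Q$ times yields $m(c)T\le\tau(c)+\ell(c)$. Now follow minimizing edges of $t^*$ backwards until a pair $(i,\ n\bmod Q)$ repeats. This gives a closed walk for which equality holds. The walk decomposes into cycles, and equality must hold for each of them. In particular they have $m(c)>0$, and (7) follows.

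*Step 5: proof of (b).* Let $T_{\max}$ be the largest ISI of $t^*$ over all units, and suppose that $t_i^*(n+1)-t_i^*(n)=T_{\max}$. Put $s_n=u_i^*(n)-t_i^*(n-1)$. Equation (8) gives $u_i^*(n+1)\le u_i^*(n)+T_{\max}$, and hence
$$T_{\max}=u_i^*(n+1)-u_i^*(n)+\ell_i(s_{n+1})-\ell_i(s_n)\le T_{\max}+\ell_i(s_{n+1})-\ell_i(s_n).$$
Since $\ell_i$ is strictly decreasing, $s_n\ge s_{n+1}$. The preceding ISI is then $\varphi_i(s_n)\ge\varphi_i(s_{n+1})=T_{\max}$, so it is maximal too. By induction and periodicity, all ISIs of unit $i$ equal $T_{\max}$, whence $T_{\max}=T$. The ISIs of every other unit are at most $T$ and have mean $T$, so they all equal $T$. ∎

Part (b) shows that bursting is always transient when the latencies are strictly decreasing. For constant latency it can persist. For example, a single unit with zero latency and one self-loop repeats any pattern that has the period of the loop and gaps of at least $\rho$.

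## 5. Regular spiking and multistability

Throughout this section we assume (A2) and strict recovery. During regular spiking with period $T\ge\rho$, unit $i$ has the latency and the window length
$$\lambda_i(T)=\ell_i\big(\varphi_i^{-1}(T)\big),\qquad D_i(T)=r_i+\lambda_i(T)\le\rho .$$
Both are continuous and decreasing in $T$. For spike times $t_i(n)=\theta_i+nT$ and integers $m_e$, the pulse on the edge $e:j\to i$ lags behind the trigger time by
$$\eta_e=\theta_j-\theta_i+\tau_e+\lambda_i(T)-m_eT .\tag{11}$$
We call an edge *tight* if $\eta_e=0$. The triple $(T,\theta,m)$ is a *pattern* if
$$0\le\eta_e\le D_i(T)\ \text{ for all } e:j\to i,\quad\text{and each unit has a tight incoming edge.}\tag{12}$$
Patterns that differ by a time shift or by renumbering the spikes are identified. Renumbering replaces $\theta_i$ by $\theta_i+k_iT$ and $m_e$ by $m_e+k_j-k_i$, with integers $k_i$.

Let $\mathcal Z\subset\mathbb Z^E$ be the lattice of integer circulations, which is generated by the closed paths of the underlying undirected graph. Its rank is $b=|E|-|V|+1$. We extend our notation by $f(z)=\sum_ez_ef_e$. The *class* of a pattern is the function $z\mapsto m(z)$ on $\mathcal Z$. It determines $m$ up to renumbering. Summing Eq. (11) gives
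$$\tau(z)+\lambda(z,T)=m(z)T+\eta(z),\qquad z\in\mathcal Z.\tag{13}$$
This is the general resonance condition. The exact resonances of Panchuk et al. [2013] correspond to vanishing latencies and lags. Only the round-trip times $\tau(z)$ enter, in agreement with the reduction of Lücken et al. [2013].

A *unicycle* is a connected spanning subgraph in which each unit has exactly one incoming edge. It consists of one cycle and of trees directed away from this cycle. Driving structures of this form were observed numerically by McGraw & Menzinger [2011]. A pattern is *simple* if $T>\rho$, all $\eta_e<D_i(T)$, and the tight edges form a unicycle.

**Theorem 2.** *Assume (A2) and strict recovery.*

*(i) Every solution that does not die out converges to a pattern. Every pattern with all $\eta_e<D_i(T)$ is itself a solution.*

*(ii) The period of a pattern of class $m$ is the only $T\ge\rho$ with*
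$$\min_c\big[\tau(c)+\lambda(c,T)-m(c)T\big]=0,\tag{14}$$
*where $c$ runs over all cycles. Only finitely many classes contain a pattern.*

*(iii) A simple pattern is the only pattern in its class, and it is asymptotically stable up to a time shift.*

*Proof.* (i) The first statement follows from Theorem 1(b) by passing to the limit in (5) and (8). For the second, take the initial condition
$$t_i(0)=\theta_i,\qquad P_i=\{\theta_j+nT+\tau_e:\ e:j\to i,\ 1-m_e\le n\le0\}.\tag{15}$$
With $t_i(n)=\theta_i+nT$, the pulse of spike $n-m_e$ lies in the window $W_i(n)$, and a tight pulse opens this window. The opening occurs a time $\varphi_i^{-1}(T)\ge r_i$ after the preceding spike. So Eq. (2) holds.

(ii) By (13), the bracket in (14) equals $\eta(c)\ge0$. Following tight edges backwards leads to a tight cycle, which gives (14). If (14) holds at some $T$, a cycle attaining the minimum has $m(c)\ge1$. Its bracket is then negative for every larger $T$. Hence (14) has only one solution.

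A tight cycle $c$ with $k=m(c)$ satisfies $k\rho\le kT\le\tau(c)+|V|\rho$. So there are finitely many possible pairs $(c,k)$, and each determines $T$. Since $0\le\eta_e\le T$, Eq. (13) gives
$$\Big|m(z)-\frac{\tau(z)+\lambda(z,T)}{T}\Big|\le\sum_e|z_e| .\tag{16}$$
Applied to a basis of $\mathcal Z$, this shows that each $T$ occurs in at most $C_0$ classes, where $C_0$ depends only on the graph.

(iii) Let $(T,\theta,m)$ be simple, with tight cycle $c$. A second pattern of the same class has the same $T$ by (ii), and we may write it as $(T,\theta',m)$. Put $\xi=\theta'-\theta$, so that $\eta_e'=\eta_e+\xi_j-\xi_i$. Then $\eta'$ and $\eta$ have the same sum over every cycle. So $c$ is the only tight cycle of both patterns, and $\xi$ is constant on $c$, say zero.

In either pattern, every unit is reached from $c$ along tight edges. An edge $j\to i$ that is tight for $\theta$ gives $\xi_i\le\xi_j$, so $\xi\le0$. An edge that is tight for $\theta'$ gives $\xi_i\ge\xi_j$, so $\xi\ge0$. Hence $\theta'=\theta$.

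For stability, perturb each number in (15) by at most $\delta$. Here $2\delta$ is smaller than all the margins $\varphi_i^{-1}(T)-r_i$ and $D_i(T)-\eta_e$, and smaller than all nonzero $\eta_e$. Define perturbed spike times recursively, in the temporal order of the unperturbed spikes, by applying $\Phi_i$ to the perturbed pulse on the tight edge and the preceding perturbed spike. Since $\Phi_i$ is monotone and commutes with time shifts, every spike moves by at most $\delta$.

By the choice of $\delta$, the tight pulse still arrives first and after the refractory time, and all other pulses are still absorbed. So these spike times solve Eq. (2) and satisfy (5) with the same $m$. By (i) and the uniqueness just proved, they converge to a time shift of the given pattern. ∎

We can now count the coexisting states. Let $d_i$ be the number of edges that end at $i$. Let $\kappa_i$ be the number of spanning trees directed away from $i$, which can be computed by the matrix-tree theorem.

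**Theorem 3.** *Assume (A2) and strict recovery. Suppose that $\tau(z)\ne0$ for all nonzero $z\in\mathcal Z$, as is the case for almost all delays. For the network with the delays $L\tau_e$, let $N(L)$ be the number of classes that contain a pattern, and let $N_s(L)$ be the number of simple patterns. Then*
$$\lim_{L\to\infty}\frac{N(L)}L=\lim_{L\to\infty}\frac{N_s(L)}L=\Big(\sum_{e:j\to i}\kappa_i\tau_e\Big)\int_0^{1/\rho}\prod_{i\in V}\big[\nu D_i(1/\nu)\big]^{d_i-1}\,d\nu ,\tag{17}$$
*where the sum runs over all edges.*

*Proof. Step 1: equidistribution.* Fix a cycle $c$ and complete it to a basis $c,z_2,\dots,z_b$ of $\mathcal Z$. If $c$ is tight and $m(c)=k$, the period $T_k$ solves
$$L\tau(c)+\lambda(c,T_k)=kT_k.\tag{18}$$
This equation has a solution $T_k\ge\rho$, which is unique, exactly when $1\le k\le[L\tau(c)+\lambda(c,\rho)]/\rho$. Put $\nu_k=1/T_k$, and define a point $y_k$ of the torus $\mathbb T^{b-1}=(\mathbb R/\mathbb Z)^{b-1}$ by
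$$y_{k,l}=\nu_k\big[L\tau(z_l)+\lambda(z_l,T_k)\big]\bmod1,\qquad l=2,\dots,b.$$
Equation (18) gives, uniformly in $k$,
$$\nu_k=\frac{k}{L\tau(c)}+O(1/L),\qquad y_k=k\omega+\gamma(\nu_k),$$
where $\omega_l=\tau(z_l)/\tau(c)$ and $\gamma_l(\nu)=\nu[\lambda(z_l,1/\nu)-\omega_l\lambda(c,1/\nu)]$. The function $\gamma$ is independent of $L$ and extends continuously to $[0,1/\rho]$.

By hypothesis, $1,\omega_2,\dots,\omega_b$ are linearly independent over $\mathbb Q$. By Weyl's theorem, the sequence $k\omega$ is then uniformly distributed on the torus [Kuipers & Niederreiter, 1974]. The same holds, as $L\to\infty$, on every range $x_1L\le k\le x_2L$ with fixed $x_1<x_2$. The homeomorphism $(\nu,y)\mapsto(\nu,y+\gamma(\nu))$ preserves Lebesgue measure. Therefore
$$\frac1L\,\#\{k:\ (\nu_k,y_k)\in\Omega\}\to\tau(c)\operatorname{vol}(\Omega)\tag{19}$$
for every set $\Omega\subset[0,1/\rho]\times\mathbb T^{b-1}$ whose boundary has measure zero.

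*Step 2: simple patterns.* Fix a unicycle $U$ with cycle $c$. Deleting one edge of $c$ leaves a spanning tree. Its fundamental circulations form a basis of $\mathcal Z$, consisting of $c$ and of one circulation $z_e$ for each $e\notin U$. We use this basis in Step 1.

For given $k$, the equations $\eta_e=0$ for $e\in U$, with $T=T_k$ and $m(c)=k$, have exactly one solution up to time shift and renumbering. For each $e\notin U$ there is then a unique $m_e$ with $0\le\eta_e<T_k$. Since $\eta_e=\eta(z_e)$, Eq. (13) shows that $\nu_k\eta_e$ is the coordinate $y_{k,e}\in[0,1)$. So we obtain a simple pattern with tight graph $U$ exactly when $\nu_k<1/\rho$ and
$$0<y_{k,e}<\nu_kD_i(1/\nu_k)\qquad\text{for all } e:j\to i \text{ outside } U.$$
Exactly $d_i-1$ edges outside $U$ end at $i$. By (19), the number of these patterns is $L\tau(c)I+o(L)$, where $I$ is the integral in (17).

It remains to sum $\tau(c)$ over all unicycles. Deleting an edge $e:j\to i$ from the cycle of a unicycle leaves a spanning tree directed away from $i$. Conversely, adding $e$ to such a tree gives a unicycle whose cycle contains $e$. Thus $e$ lies on the cycle of exactly $\kappa_i$ unicycles. This proves (17) for $N_s$.

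*Step 3: all other patterns.* Every pattern has a tight cycle $c$, and hence an index $k=m(c)$. Its tight graph contains an incoming edge at every unit. So it is either a unicycle or has at least two independent circulations. If the pattern is not simple, one of the following holds.

- $T_k=\rho$.
- The tight graph carries a circulation $z$ with entries in $\{0,\pm1\}$ that is independent of $c$. Write $z=n_1c+\sum_{l\ge2}n_lz_l$. Then $(n_2,\dots,n_b)\ne0$, and (13) gives $\sum_{l\ge2}n_ly_{k,l}=0 \bmod 1$.
- The tight graph is a unicycle $U$ and, in the basis of Step 2, $y_{k,e}=\nu_kD_i(1/\nu_k) \bmod 1$ for some $e:j\to i$ outside $U$.

In each case $(\nu_k,y_k)$ lies in one of finitely many closed null sets that do not depend on $L$. By (19), this happens for $o(L)$ pairs $(c,k)$. By (16), each pair accounts for at most $C_0$ classes. Different simple patterns have different classes by Theorem 2(iii). Hence $N(L)=N_s(L)+o(L)$. ∎

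For the motif of Panchuk et al. [2013] one has $\kappa_1=\kappa_2=1$ and $d_1=d_2=2$. With identical units and rationally independent $\tau_1^K,\tau_2^K,\tau^C$, the limit (17) equals
$$(\tau_1^K+\tau_2^K+2\tau^C)\,I,\qquad \frac{r^2}{3\rho^3}\le I\le\frac1{3\rho}.$$
For short latencies and long delays there is thus about one stable rhythm for every three refractory times of total delay.

## 6. Nonidentical refractory times

By Theorem 1, no heterogeneity of the delays can prevent the locking of sustained activity. We now show that an arbitrarily small heterogeneity of the minimal intervals $\rho_i=\varphi_i(r_i)$ can do so.

**Proposition 2.** *(i) Any two units that satisfy (A1) and have $\rho_1<\rho_2$ can be joined into a strongly connected network in which they fire at different rates.*

*(ii) Let $r<r'<2r$. There is a strongly connected network of four units with zero latency and refractory times $r,r,r',r'$ that has a solution in which two units fire with incommensurate periods.*

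*Proof.* (i) Couple the two units in both directions. Give unit 1 a self-loop with a delay $\tau\ge r_1$ such that $\varphi_1(\tau)<\rho_2$, and stimulate it once. Each of its spikes is followed by another within the time $\varphi_1(\tau)$. The ISIs of unit 2 are at least $\rho_2$.

(ii) Choose $\epsilon$ with $0<2\epsilon<\min\{r'-r,\ 2r-r'\}$ such that $T=r+\epsilon$ and $T'=r'+\epsilon$ have an irrational ratio. Units $1$ and $2$ have the refractory time $r$. They are joined by the edges $1\to1$, $1\to2$ and $2\to1$, with the delays $T$, $T$ and $T/2$. Units $1'$ and $2'$ are defined in the same way with $r'$ and $T'$. Finally, join $2$ and $2'$ in both directions with any delays. All units start at rest and are stimulated at time $0$.

We claim that unit 1 fires exactly at the times $nT$, $n\ge0$, and unit 2 at times $nT-\xi_n$, where $\xi_0=0$, $0\le\xi_n\le\epsilon$ and $\xi_n\xi_{n+1}=0$. The same is claimed for the primed units, with $T'$. We use induction over the spikes in temporal order.

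The pulses of unit 2 reach unit 1 at the times $nT+T/2-\xi_n\in(nT,nT+r)$, so they are absorbed. Unit 1 therefore follows its self-loop. Unit 2 recovers at $(n+1)T-\epsilon-\xi_n$ and fires at $(n+1)T$ at the latest. If $\xi_n=0$, this gives $0\le\xi_{n+1}\le\epsilon$. The same reasoning applies to the primed units.

If $\xi_n$ and $\xi_{n+1}$ were both positive, both spikes would be triggered by unit $2'$, at a distance in $[r,r+2\epsilon)$. This is impossible, because $r+2\epsilon<r'$. Likewise, two consecutive early spikes of unit $2'$ would require two spikes of unit 2 at a distance in $[r',r'+2\epsilon)$. But consecutive spikes of unit 2 are at most $r+2\epsilon<r'$ apart, and all others are at least $2r>r'+2\epsilon$ apart. This proves the claim. Units $1$ and $1'$ thus have the periods $T$ and $T'$. ∎

## 7. Pulses of finite width

The monotonicity of the winding numbers does not depend on the pulses being instantaneous. We show this for one model of each excitability type.

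*Type-I delay differential equations.* Consider
$$\dot\psi_i(t)=1-h_i\big(\psi_i(t)\big)\prod_{e:j\to i}\Big[1-H\big(\psi_j(t-\tau_e)\big)\Big]\tag{20}$$
with continuous initial functions. The functions $h_i\ge0$ and $0\le H\le1$ are Lipschitz and 1-periodic, and they may be smooth. We assume that, for some $\sigma\in(0,1)$,
$$h_i=0\ \text{ on } [0,1-\sigma],\qquad H=1\ \text{ on } [0,\sigma].$$
The product in (20) describes saturating synapses. A point where $h_i=1$ and $h_i'>0$ is a stable rest state of the uncoupled unit, and the $h_i$ may differ from unit to unit. A spike occurs when $\psi_i$ is an integer. Always $\dot\psi_i\le1$, with equality when $\psi_i\in\mathbb Z+[0,1-\sigma]$. Hence these levels are crossed only upwards, and spikes are at least $\rho=1$ apart.

*Relaxation units.* After each spike a unit is active for a firing time $w\in[w_-,w_+]$, and then refractory for a time $r$. The edge $e:j\to i$ is on at time $t$ if unit $j$ is active at time $t-\tau_e$. A recovered unit fires as soon as one of its incoming edges is on. If it fires at the very moment of recovery, then $w=w_-$. Otherwise $w$ may depend on the history in any way. Spikes are at least $\rho=w_-+r$ apart. Appendix A obtains these rules from the relaxation limit of the FitzHugh-Nagumo system with an idealized coupling.

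**Theorem 4.** *Consider a strongly connected network with arbitrary positive delays, governed either by Eq. (20) under the assumptions above, or by the relaxation rules with $w_+<2w_-$. For every solution, either all units fire finitely often, or all fire infinitely often and there are integers $m_e$ such that*
$$|t_i(n+m_e)-t_j(n)-\tau_e|\le\rho\qquad\text{for all } e:j\to i \text{ and all large } n.$$
*In particular, the spike counts of any two units differ by an amount that is bounded in time.*

*Proof.* Fix an edge $e:j\to i$. To each sufficiently late arrival time $a=t_j(n)+\tau_e$ we assign a spike of unit $i$ within distance $\rho$ of $a$, in such a way that later arrivals receive strictly later spikes. This shows that infinite firing passes from $j$ to $i$, and Lemma 1 then gives the theorem.

For Eq. (20), let $k$ be the integer with $k-\sigma\le\psi_i(a)<k+1-\sigma$. The factor of the edge $e$ vanishes on $[a,a+\sigma]$. So $\dot\psi_i=1$ on this interval, and $\psi_i(a+\sigma)\ge k$. The speed also equals one whenever $\psi_i\in[k,k+1-\sigma]$. Consequently the spike $\psi_i=k$ lies within distance $1$ of $a$, and we assign it to $a$. Furthermore $\psi_i(t)\ge k+1-\sigma$ for all $t\ge a+1$. The next arrival on $e$ is at least one time unit later, so it receives an integer of at least $k+1$.

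For the relaxation units, put $\Delta=w_+-w_-<w_-$. Let $R_i(k)$ be the moment of recovery from spike $k$, so that
$$t_i(k)+\rho\le R_i(k)\le t_i(k)+\rho+\Delta.\tag{21}$$
Let $R_i(0)$ be the first moment at which the unit is able to fire. Take the largest $k$ with $R_i(k)\le a+\Delta$. The edge is on throughout $[a,a+w_-)$, and this interval contains $\max\{a,R_i(k)\}$. So spike $k+1$ occurs no later than $\max\{a,R_i(k)\}$.

If it occurs at $R_i(k)$, then $R_i(k+1)=R_i(k)+\rho\le a+\Delta+\rho$. Otherwise it occurs no later than $a$, and (21) gives the same bound. Together with the maximality of $k$, this yields
$$R_i(k+1)\in(a+\Delta,\ a+\Delta+\rho].$$
We assign spike $k+1$ to $a$. By (21) it lies in $(a-\rho,a+\Delta]$. The displayed intervals are disjoint and ordered for successive arrivals, so the assignment is strictly increasing. ∎

## 8. Conclusion

In a strongly connected network of all-or-nothing units with monotone recovery and a common minimal ISI, sustained activity always becomes periodic in the limit, whatever the delays. The winding numbers increase until all pulses fit into the windows of a single rhythm. The delays and the initial condition determine which resonance is reached. For constant latencies the limit is attained in finite time. For strict recovery it is regular spiking, and Eq. (17) gives the number of stable rhythms for generic long delays. Within this model, activity that never approaches a periodic state requires units with different minimal intervals.

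The results have definite limits. We have not proved them for the diffusively coupled FitzHugh-Nagumo equations at a finite timescale ratio. For the two models of Sec. 7 we have proved one-to-one locking but not periodicity. Equation (2) excludes inhibition, the summation of subthreshold pulses, and memory beyond the last spike. By Theorem 1(b), persistent bursts such as those reported by Panchuk et al. [2013] cannot be produced by delays and strict recovery alone. Finally, which class a given stimulus selects has been determined here only in the setting of Proposition 1.

## Appendix A. Firing time in the relaxation limit

Consider the FitzHugh-Nagumo unit $\varepsilon\dot x=x-x^3/3-y$, $\dot y=x+a$ in the limit $\varepsilon\to0$. In this appendix $a\in(1,2)$ denotes the threshold parameter. As in the analytical estimates of Panchuk et al. [2013], we let the input trigger jumps but neglect its influence on the slow motion. Specifically, a unit on the left branch of the cubic nullcline jumps to the right branch as soon as an input is on and $y\le y_c$. The level $y_c$ lies between the rest value $y_0=a^3/3-a$ and $2/3$.

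A jump at level $y$ lands at the root $x_B\in(1,2)$ of $x-x^3/3=y$. The unit then moves to the fold $(1,2/3)$ in the time
$$w(y)=\int_1^{x_B}\frac{x^2-1}{x+a}\,dx=\frac{x_B^2-1}{2}-a(x_B-1)+(a^2-1)\ln\frac{x_B+a}{1+a},$$
which decreases with $y$. From the fold it jumps to $(-2,2/3)$. Then $y$ decreases towards $y_0$ and passes $y_c$ after a fixed time $r$. This gives the relaxation rules of Sec. 7, with $w_-=w(y_c)$ and $w_+=w(y_0)$.

For $a=1.3$, the bound $x_B<2$ gives $w_+<0.45$. If $y_c\le0$, then $x_B\ge\sqrt3$ and $w_->0.23$. So the hypothesis $w_+<2w_-$ of Theorem 4 holds for every $y_c\in(y_0,0]$.
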